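# Limits of Scheduling with Arrival and Departure Penalties for a Processor Sharing System with Linear Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $N$ users with equal demands, entering in a given order, to a system whose service rate decreases linearly with the number of users present. Each user has a convex cost that depends on both the arrival time and the departure time. The exhaustive search of Ravner and Nazarathy handles such costs by solving roughly $4^N$ convex programs. We ask how far this can be improved. If the time horizon, the Lipschitz constants of the costs and the inverse service rates are polynomially bounded, we attain additive error $\epsilon$ in time $(N/\epsilon)^{O(\sqrt N)}$. In the other direction, the problem is strongly NP-hard, even when users pay only the squared distances to an arrival window and a departure window. Replacing $O(\sqrt N)$ by $o(\sqrt N)$ would give a subexponential algorithm for 3-SAT. We also prove an unconditional bound: at a fixed inverse polynomial accuracy, the smallest linear programming formulation whose constraints do not depend on the costs has size between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log N)}$. The lower bounds hold when the slowdown per user is $\rho/N$, for any fixed rational $\rho\in(0,1]$, and they use penalties on arrival times.

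## 1 Introduction

Users of a congested resource often care about both ends of their visit. A commuter has a convenient time to leave home and a time to be at work. A job has a time at which its input is ready and a time at which its output is wanted. When users slow each other down, a scheduler who fixes the arrival times has also fixed the departure times, and the two sets of preferences may conflict.

Ravner and Nazarathy [12] introduced a discrete model for this kind of congestion. There are $N$ users with unit demand, and when $q$ of them are present each is served at rate
$$v(q)=1-\alpha(q-1), \tag{1.1}$$
where the free flow rate is normalised to one. They develop their methods for the cost
$$(d_i-d_i^*)^2+\gamma(d_i-a_i), \tag{1.2}$$
where $a_i$ and $d_i$ are the arrival and departure times of user $i$. They then explain [12, Section 7] that the methods extend to user-specific convex penalties on early and late arrival, early and late departure, and sojourn time. This general formulation is our subject.

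The exact method of [12] solves one convex program for each interleaving of arrivals and departures. The number of interleavings is the Catalan number $\Theta(4^N/N^{3/2})$. The same enumeration is the obstacle in the arrival game of Ravner, Haviv and Vu [11]. The authors of [12] conjecture that their problem is NP-complete, and suggest a comparison with integer programming formulations. For the general costs we know of no earlier hardness result, and of no subexponential method with a global guarantee.

We show that the relevant exponent is $\sqrt N$. First, for polynomially bounded data, a schedule within $\epsilon$ of the best ordered schedule is found in time $(N/\epsilon)^{O(\sqrt N)}$ by a shortest path computation (Theorem 3.1).

Second, deciding whether all users can arrive and depart within given windows is strongly NP-complete. This holds for $\alpha=\rho/N$ with any fixed rational $\rho\in(0,1]$, including the value $\alpha=0.8/N$ used in the experiments of [12]. The windows dictate the order of the users, so the difficulty does not come from sequencing. The reduction also shows that an exponent $o(\sqrt N)$ in our algorithm, or $o(N)$ in the exact search, would solve 3-SAT in subexponential time (Theorem 5.2 and Corollary 5.3).

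Third, our algorithm yields a linear program of size $(N/\epsilon)^{O(\sqrt N)}$ in which only the objective depends on the costs. For the same values of $\alpha$ and large even $N$, every such program with accuracy $N^{-50}$ has size $2^{\Omega(\sqrt N)}$ (Theorem 5.4). This needs no complexity assumption.

All our lower bounds use penalties on arrival times. They establish the hardness anticipated in [12] for the general formulation. We make no hardness claim for the special cost (1.2), for which the conjecture was stated.

The lower bounds rest on one construction. Near a periodic schedule in which users travel in pairs, the dynamics form a square lattice of local equations, with one site per pair. A pair whose times are left free imposes no relation on its four neighbours. Fixing some of the times makes pairs copy a value, add a constant, take an average or take a maximum, exactly.

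Several tools are borrowed. Measuring time by attained service is standard in fair queueing [10] and in bathtub traffic models [6]. Cutting at sparse layers comes from planar graph algorithms [8]. Our arrangement of three averages is an analogue of the planar crossover [9]. Grouping variables and clauses follows [3], and [7] compresses satisfiability into few linear equations for a similar purpose. The passage from set disjointness to linear programming bounds is due to [1, 4, 15], and our notion of formulation follows [2].

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 contains the lattice construction, from which Section 5 derives the lower bounds. Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

**Notation:** We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$. Vectors are in bold. In Sections 4 and 5, implied constants may depend on $\rho$ and on nothing else.

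## 2 Model

Let $N\ge2$ and $\alpha>0$, and use (1.1) also for $q=0$. Let $q(t)$ be the number of users present at time $t\ge0$. The *virtual time* is
$$V(t)=\int_0^t v(q(u))\,du=(1+\alpha)t-\alpha\sum_{i=1}^N\big[(t-a_i)^+-(t-d_i)^+\big]. \tag{2.1}$$
The dynamics are
$$V(d_i)-V(a_i)=1,\qquad i=1,\dots,N. \tag{2.2}$$
A solution $(\mathbf a,\mathbf d)$ is a *schedule*. When $v(N)>0$, every $\mathbf a$ determines a unique $\mathbf d$ [12, Lemma 2.2].

We measure the data by an integer $\Lambda\ge N$ with $v(N)\ge1/\Lambda$, so that all rates lie in $[1/\Lambda,2]$. The scheduling problem is
$$c^*=\min_{\mathbf a\in\mathcal R}c(\mathbf a),\qquad c(\mathbf a)=\sum_{i=1}^Nc_i(a_i,d_i(\mathbf a)),\qquad \mathcal R=\{0\le a_1\le\dots\le a_N\le\Lambda\}.$$
The cost is *admissible* if every $c_i$ is convex and $\Lambda^2$-Lipschitz on $[0,3\Lambda]^2$ in the maximum norm. For algorithmic statements we assume that $\alpha$ is rational and that each $c_i$ can be evaluated to a requested precision in polynomial time. Running times omit a factor polynomial in the input length.

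For the lower bounds, fix a rational $\rho\in(0,1]$. A *window instance* has $\alpha=\rho/N$, $\Lambda=N$ and
$$c_i(a_i,d_i)=\operatorname{dist}(a_i,I_i)^2+\operatorname{dist}(d_i,J_i)^2, \tag{2.3}$$
where $I_i,J_i\subseteq[0,N]$ are closed intervals. This cost has the form considered in [12, Section 7], and it is admissible for $N\ge12$.

Schedules are conveniently described by the virtual arrival times $x_i=V(a_i)$. For $\mathbf x\ge0$ put
$$q_{\mathbf x}(s)=\#\{i:x_i\le s<x_i+1\},\qquad T_{\mathbf x}(s)=\int_0^s p(q_{\mathbf x}(u))\,du,\qquad p=1/v.$$

**Lemma 2.1.** *Every $\mathbf x\ge0$ is the vector of virtual arrival times of exactly one schedule, namely $a_i=T_{\mathbf x}(x_i)$ and $d_i=T_{\mathbf x}(x_i+1)$. If each $x_i$ changes by at most $\Delta$, then each $a_i$ and $d_i$ changes by at most $3\Lambda^2\Delta$.*

## 3 A Subexponential Search

**Theorem 3.1.** *For admissible costs and $0<\epsilon<1$, a vector $\mathbf a\in\mathcal R$ with $c(\mathbf a)\le c^*+\epsilon$ can be found in time $(\Lambda/\epsilon)^{O(\sqrt N)}$.*

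We cut virtual time into rows of unit length, so that only consecutive rows interact. A row with few events can be enumerated outright. There are few rows with many events, and these can be swept simultaneously from left to right. We give the details and then the proof.

### 3.1 Rounding

Let $H=\lceil400\Lambda^7/\epsilon\rceil$ and $\zeta=6\Lambda^2/H$. Round $p$ down to multiples of $1/H$, obtaining $\tilde p$, and define $\tilde T_{\mathbf x}$ with $\tilde p$ in place of $p$. The *rounded times* of $\mathbf x$ are $\tilde a_i=\tilde T_{\mathbf x}(x_i)$ and $\tilde d_i=\tilde T_{\mathbf x}(x_i+1)$. Its *rounded cost* is $\tilde c(\mathbf x)=\sum_i c_i(\tilde a_i,\tilde d_i)$.

Call an ordered vector $\mathbf x$ *allowed* if its coordinates are multiples of $1/H$ in $[0,2\Lambda]$ and all $\tilde a_i\le\Lambda+\zeta$.

**Lemma 3.2.** *For every $\mathbf a\in\mathcal R$ there is an allowed $\mathbf x$ with $|\tilde c(\mathbf x)-c(\mathbf a)|\le\epsilon/4$. Conversely, from every allowed $\mathbf x$ one can compute such an $\mathbf a\in\mathcal R$ in polynomial time.*

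**Proof.** On $[0,2\Lambda+1]$ we have $0\le T_{\mathbf x}-\tilde T_{\mathbf x}\le3\Lambda/H$. Given $\mathbf a$, round its virtual arrival times, which are at most $2\Lambda$, down to multiples of $1/H$. By Lemma 2.1 the rounded times of the resulting vector are within $\zeta$ of the original times. In particular the vector is allowed.

Conversely, the schedule of an allowed $\mathbf x$ has all arrival times at most $\Lambda+2\zeta$. Replace each $x_i$ by $x_i\wedge V(\Lambda)$. This leaves $T_{\mathbf x}$ unchanged up to $V(\Lambda)$, so the new arrival vector lies in $\mathcal R$. Each $x_i$ moves by at most $4\zeta$, so the new times are within $13\Lambda^2\zeta$ of the rounded times of $\mathbf x$.

In both cases the times compared lie in $[0,3\Lambda]$, and the costs differ by at most $13N\Lambda^4\zeta\le\epsilon/4$. ∎

### 3.2 Algorithm Details

Let $s$ range over the multiples of $1/H$ in $[-1,2\Lambda+2]$, and write $s'=s+1/H$. For an allowed $\mathbf x$ define the *label*
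$$Y(s)=(\nu(s),t(s)),\qquad \nu(s)=\#\{i:x_i<s\},\qquad t(s)=\tilde T_{\mathbf x}(s\vee0).$$
Since $t(s)$ is a multiple of $H^{-2}$ in $[0,\Lambda(2\Lambda+2)]$, there are $(\Lambda/\epsilon)^{O(1)}$ possible labels.

A sequence of labels comes from an allowed vector if and only if it equals $(0,0)$ for $s\le0$, ends with $\nu=N$, and obeys the following rules at each step $0\le s<2\Lambda+2$:
$$\begin{aligned}
&\nu(s')\ge\nu(s),\ \text{ with equality if } s>2\Lambda\text{ or }t(s)>\Lambda+\zeta,\\
&\nu(s')\ge\nu(s'-1),\qquad t(s')=t(s)+\tilde p\big(\nu(s')-\nu(s'-1)\big)/H .
\end{aligned}\tag{3.1}$$
The rounded cost is the sum over these steps of
$$\sum_{\nu(s-1)<i\le\nu(s'-1)}c_i\big(t(s-1),t(s)\big). \tag{3.2}$$
Both (3.1) and (3.2) involve only the labels at $s-1$, $s'-1$, $s$ and $s'$.

For $r=-1,\dots,2\Lambda+1$, *row* $r$ is the list $Y(r),Y(r+1/H),\dots,Y(r+1)$. Let $h=\lceil\sqrt N\rceil$. Call a list of $H+1$ labels *light* if its sequence of increments changes value at most $3h$ times. A light list is specified by $O(h)$ labels and positions, so there are $(\Lambda/\epsilon)^{O(h)}$ of them.

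We build an acyclic graph $\mathcal G$. Its *main nodes* consist of a row number and a light list for that row. Take any two main nodes with row numbers $r<r'\le r+h$, and any choice of $Y(r),Y(r+1),\dots,Y(r'+1)$ consistent with them. For each such choice, join the two nodes through a separate layered network:

1. The nodes of layer $\ell\in\{0,\dots,H\}$ are the possible *columns* $\big(Y(j+\ell/H)\big)_{j=r}^{r'}$ whose first and last entries agree with the two main nodes.
2. Layers $0$ and $H$ contain only the columns prescribed by the choice. They are attached to the first and second main node, respectively, by arcs of length zero.
3. A column in layer $\ell$ is joined to a column in layer $\ell+1$ if (3.1) holds at the steps $s=j+\ell/H$ for $r<j\le r'$. The length of the arc is the sum of (3.2) over these steps.

The source is row $-1$ with all labels $(0,0)$. The sinks are the main nodes of row $2\Lambda+1$ that end with $\nu=N$. Arcs on no source–sink path are deleted. The graph has size $(\Lambda/\epsilon)^{O(h)}$, and only its arc lengths depend on the costs.

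**Proof of Theorem 3.1.** A source–sink path gives a consistent sequence of labels obeying (3.1). It therefore gives an allowed vector whose rounded cost is the length of the path.

Conversely, take an allowed vector. For $s\ge0$ the increment $Y(s')-Y(s)$ changes only at an arrival, just after an arrival, or at a departure. There are at most $3N$ changes, so fewer than $h$ rows are not light. The first and last rows are light. Consecutive light rows are thus at distance at most $h$, and the vector is represented by a path.

Evaluate each $c_i$ to within $\epsilon/(4N)$, compute a shortest path, and convert it to a schedule by Lemma 3.2. The two conversions and the two evaluation errors contribute at most $\epsilon/4$ each. ∎

**Remark.** The proof uses neither the convexity of the costs nor the linearity of $v$. It applies to any rational rates in $[1/\Lambda,2]$.

## 4 Arrival Departure Dynamics on a Lattice

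A *grid system of order $k$* has real unknowns $z_{ij}$ for $0\le i,j\le k$ and $o_{ij}$ for $1\le i,j\le k$. For each cell $1\le i,j\le k$ it has the equations
$$|z_{ij}-z_{i-1,j}-z_{i,j-1}+z_{i-1,j-1}|=w_{ij},\qquad o_{ij}=|z_{i,j-1}-z_{i-1,j}|. \tag{4.1}$$
In addition, any two unknowns $z,z'$ that are consecutive along the boundary of the square may be linked by one equation, either $z'=z+w$ or $|z'-z|=w$. The constants are integers, and those equated to absolute values are nonnegative.

This section proves that $O(k^2)$ users can simulate such a system.

**Proposition 4.1.** *There is a positive integer $C_0$ with the following property. Take a grid system of order $k$, an even $N\ge C_0k^2$, and an integer $W\ge N$ bounding the absolute values of the constants. In time polynomial in $N$ and $\log W$ one can construct a window instance with $N$ users, a power of two $\eta=\Theta(W^{-5})$, and an affine map $\Phi:(\mathbf a,\mathbf d)\mapsto(\mathbf z,\mathbf o)$ such that:*

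1. *Every solution with all $|z_{ij}|\le W$ is the image of a schedule in $\mathcal R$ of cost zero.*
2. *The image of every schedule of cost at most $\eta^2$ satisfies each equation to within $1/W$.*
3. *The window endpoints are multiples of $\eta$. The coefficients of $\Phi$, and its values on $[0,3N]^{2N}$, are $O(W^5)$.*

### 4.1 The Reference Schedule

Let $m\ge2$ be an integer with $N\ge4m^2+2m$, and put $K=2m+1$. We will take $m=O(k)$, which determines $C_0$.

Group consecutive users into pairs $j=0,\dots,N/2-1$. In the *reference schedule*, the users of pair $j$ have virtual arrival times
$$(2j+\tfrac13)/K\qquad\text{and}\qquad(2j+\tfrac23)/K.$$
Call the virtual interval $[\ell/K,(\ell+1)/K]$ *slot* $\ell$. Pair $j$ arrives in slot $2j$ and departs in slot $2j+K$. Since $K$ is odd, each nonempty slot holds one *block*, consisting of the two arrivals or the two departures of a pair.

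We allow one modification. To *tie* pair $j$ to pair $j+m+1$, move the arrival of the second user of $j$ to the end of its slot, and that of the first user of $j+m+1$ to the start of its slot. The former user now departs exactly when the latter arrives. Each pair will be in at most one tie, and pairs $j-m$ and $j+2m+1$ will be in none, so no other events coincide.

List the $2N$ events block by block, so that in a tie the departure comes first. Let $t_e^0$ be the real time of event $e$, given by Lemma 2.1. At most $2m+2$ users are present, so all rates lie in $[1/2,2]$. Hence consecutive events that are not tied are at least $1/(6K)$ apart, and all events lie in $[1/(6K),N-1]$.

Put $\delta=1/(30K)$ and consider times $t_e=t_e^0+\tau_e$ with *shifts* $|\tau_e|\le2\delta$. Only tied events can change order. Let $\chi_e=1$ for arrivals and $\chi_e=-1$ for departures, and define
$$v_e=1+\alpha-\alpha\sum_{f\le e}\chi_f,\qquad E_e=\sum_{f\le e}\chi_f\tau_f .$$
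For an event outside a tie, (2.1) gives $V(t_e)=v_{e-1}t_e+\alpha\sum_{f<e}\chi_ft_f$. Its virtual time therefore differs from the reference value by
$$v_{e-1}\tau_e+\alpha E_{e-1}=v_e\tau_e+\alpha E_e. \tag{4.2}$$
For a tied departure $e$ and arrival $e+1$, put $\omega=(\tau_e-\tau_{e+1})^+$. By (2.1), we must add $-\alpha\omega$ to (4.2) for the departure and $+\alpha\omega$ for the arrival.

We call the values of $E$ at block boundaries *ports*. For a given pair, use the following notation:

- $P,P'$ are the ports before and after its arrival block, and $Q,Q'$ are those before and after its departure block.
- $\xi_1,\xi_2$ are its arrival shifts, and $\theta_1,\theta_2$ are its departure shifts.
- $u$ and $u'$ are the reference rates between its two arrivals and between its two departures.

By definition,
$$P'=P+\xi_1+\xi_2,\qquad Q'=Q-\theta_1-\theta_2. \tag{4.3}$$
By (4.2), the dynamics (2.2) for its two users are exactly
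$$(u+\alpha)\xi_1+\alpha P=(u'-\alpha)\theta_1+\alpha Q, \tag{4.4}$$
$$(u-\alpha)\xi_2+\alpha P'=(u'+\alpha)\theta_2+\alpha Q'. \tag{4.5}$$
A tie adds $-\alpha\omega$ to the right side of (4.5) for the earlier pair, and $+\alpha\omega$ to the left side of (4.4) for the later pair.

Now place pair $j=m+r_1m+r_2(m+1)$ at the lattice site $(r_1,r_2)$, for $0\le r_1,r_2<m$. These pairs are distinct, because $j\equiv r_2\pmod m$. They satisfy $m\le j\le N/2-m-1$. Each of them therefore finds $m$ other pairs on arrival and leaves $m$ behind, so that
$$u=u'=v(2m+1). \tag{4.6}$$
The slots $2j\pm1$ and $2j+K\pm1$ show that an interior site shares one port with each lattice neighbour:

| Port of $j$ | Shared with pair | Direction | Its name there |
|---|---|---|---|
| $P$ | $j-m-1$ | south | $Q'$ |
| $P'$ | $j-m$ | west | $Q$ |
| $Q$ | $j+m$ | east | $P'$ |
| $Q'$ | $j+m+1$ | north | $P$ |

### 4.2 Wires and Gates

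To *pin* a shift is to prescribe its value. We use the five components below, and call the last three *gates*. The maximum gate consists of a pair tied to its northern neighbour, whose quantities carry a bar, so that $\bar P=Q'$. The other components are single untied pairs. All components except blanks occupy interior lattice sites.

| Component | Pinned shifts | Terminals | Relation |
|---|---|---|---|
| blank | none | $P,P',Q,Q'$ | none |
| wire | all four equal $0$ | $P,P',Q,Q'$ | $P=P'=Q=Q'$ |
| offset | $\xi_1=w,\ \xi_2=0$ | $P,P'$ | $P'=P+w$ |
| average | $\xi_2=\theta_2=0$ | $P,Q,P'$ | $P'=(P+Q)/2$ |
| maximum | $\xi_1=\theta_1=\bar\xi_1=\bar\xi_2=\bar\theta_1=0$ | $P,\bar P',\bar Q$ | $\bar Q=P\vee\bar P'$ |

**Lemma 4.2.** *Consider equations (4.3)–(4.5) for one component, including the tie terms in the case of a maximum gate.*

*(a) If the pinned shifts are within $2\eta$ of their prescribed values, the relation holds to within $O(\eta/\alpha)$.*

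*(b) Terminal values that satisfy the relation and have absolute value at most $X$ extend to a solution in which the pins hold exactly, the other ports are $O(X)$, and all shifts are $O(X/\alpha)$.*

**Proof.** *Blank.* Given the ports, eliminate $\xi_2$ and $\theta_2$ by (4.3). What remains is a linear system for $(\xi_1,\theta_1)$ with right side $O(X)$ and determinant
$$-(u+\alpha)(u'+\alpha)+(u-\alpha)(u'-\alpha)=-2\alpha(u+u').$$
It has a solution of size $O(X/\alpha)$.

*Wire.* Equations (4.3) and (4.4) give (a). Zero shifts give (b).

*Offset.* Equation (4.3) gives (a). For (b), set $Q=0$ and solve (4.4) for $\theta_1$. By (4.3) the right side of (4.5) is then $u'\theta_2-\alpha\theta_1$, which determines $\theta_2$ and hence $Q'$.

*Average.* With exact pins, (4.5) says $P'=Q'$, and (4.3) gives $\xi_1=P'-P$ and $\theta_1=Q-P'$. By (4.6), the left side of (4.4) minus the right side is
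$$(u+\alpha)(P'-P)+\alpha P-(u-\alpha)(Q-P')-\alpha Q=u(2P'-P-Q).$$
This proves (b). With inexact pins each substitution has error $O(\eta/\alpha)$, which proves (a).

*Maximum.* With exact pins, (4.4) for the earlier pair says $Q=P$. Equations (4.3) give $\bar P=\bar P'$ and $\theta_2=P-\bar P'$. Hence $\omega=(P-\bar P')^+$, and (4.4) for the later pair reads
$$\bar Q=\bar P'+(P-\bar P')^+=P\vee\bar P'.$$
With inexact pins each step has error $O(\eta/\alpha)$, which proves (a). For (b), it remains to satisfy (4.5) for both pairs. After substituting (4.3), these equations are
$$u\xi_2+\alpha P=(u+\alpha)\theta_2+\alpha\bar P'-\alpha\omega,\qquad \alpha\bar P'=u\bar\theta_2+\alpha\bar Q.$$
They determine $\xi_2$ and $\bar\theta_2$, and hence $P'$ and $\bar Q'$, all of size $O(X)$. ∎

### 4.3 The Layout

We first rewrite the grid system using gate relations. An equation $|y-y'|=w$ becomes
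$$\hat y=(y+y')/2,\qquad \check y=y\vee y',\qquad \check y=\hat y+w/2, \tag{4.7}$$
with two new unknowns. For cell $(i,j)$, introduce $y_1,\dots,y_4$ and impose
$$\begin{gathered}
z_{i,j-1}=\frac{z_{i-1,j-1}+y_1}2,\qquad z_{i-1,j}=\frac{z_{i-1,j-1}+y_2}2,\qquad y_3=\frac{y_1+y_2}2,\\
y_4=y_1\vee y_2,\qquad |z_{ij}-y_3|=w_{ij},
\end{gathered}\tag{4.8}$$
where the last equation is expanded by (4.7). Then
$$y_3=z_{i,j-1}+z_{i-1,j}-z_{i-1,j-1},\qquad y_4-y_3=|z_{i,j-1}-z_{i-1,j}|.$$
Setting $o_{ij}=y_4-y_3$ recovers (4.1). Errors in the gate relations produce errors of the same order in the original equations.

**Lemma 4.3.** *For some $m=O(k)$ one can assign components to the pairs, in polynomial time, with the following properties. Each relation of the rewritten system is represented by a gate, and each unknown by a connected set of $O(1)$ wires. Wires of different unknowns are not adjacent. Each gate terminal is shared with a wire of the appropriate unknown, and every other outer port of a gate is shared with a blank. All remaining pairs, including those on the boundary of the lattice or outside it, are blanks.*

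**Proof of Proposition 4.1.** Use this layout, with all offsets multiplied by $\lambda=\lambda_0W^{-3}$, where $\lambda_0>0$ is a small rational constant. An unpinned event receives the window $[t_e^0-\delta,t_e^0+\delta]$. An event pinned to $\tau$ receives the window $\{t_e^0+\tau\}$. Round all windows outwards to multiples of $\eta$.

Define $\Phi$ by reading each unknown from one port of one of its wires and dividing by $\lambda$. Ports are signed sums of shifts, so $\Phi$ is affine and property 3 holds.

For property 1, extend the given solution to the new unknowns, which are $O(W)$. Give each wire port $\lambda$ times the value of its unknown. Apply Lemma 4.2(b) to the wires and gates. Set all ports that are still unassigned to zero; these include the port before the first block. Then apply Lemma 4.2(b) to the blanks.

Since (4.3) holds for every block and the first port is zero, the assigned ports are indeed the sums $E_e$ of the chosen shifts. These shifts are $O(\lambda W/\alpha)$. Both $1/\alpha$ and $1/\delta$ are $O(W)$, so the shifts are at most $\delta$ in absolute value when $\lambda_0$ is small. Thus (4.4) and (4.5) imply (2.2). We obtain a schedule in $\mathcal R$ that meets every window.

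For property 2, we may assume $\lambda W\le\delta$ and $2\eta\le\delta$. A schedule of cost at most $\eta^2$ has every time within $2\eta$ of its unrounded window. Hence all shifts are at most $2\delta$ in absolute value, and Lemma 4.2(a) applies. Each unknown occupies $O(1)$ wires, so its ports agree to within $O(\eta/\alpha)$. Every equation therefore holds to within $O(\eta/(\alpha\lambda))=O(\eta W^4)$. This is at most $1/W$ for a suitable power of two $\eta=\Theta(W^{-5})$. ∎

## 5 Lower Bounds

### 5.1 Computational Complexity

A *$(3,4)$-formula* is a CNF formula in which each clause has three distinct variables and each variable occurs in at most four clauses. There is a reduction of linear size from 3-SAT to the satisfiability of such formulas [14].

**Lemma 5.1.** *Take a $(3,4)$-formula with at most $n$ variables and at most $n$ clauses, and an integer $k\ge10\sqrt n+50$. In time polynomial in $k$ one can construct a $2k\times2k$ matrix, and targets for its first $k$ rows and first $k$ columns, all nonnegative integers of $O(1+n/k)$ bits, with the following property. The formula is satisfiable if and only if some selection of entries sums to the target in each of these rows and columns.*

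**Theorem 5.2.** *Fix a rational $\rho\in(0,1]$. Given a formula and an integer $k$ as in Lemma 5.1, one can construct in time polynomial in $k$ a window instance with $N=\Theta(k^2)$ users, whose endpoints are multiples of $2^{-b}$ with $b=O(n/k+\log k)$, such that*
$$c^*=0\ \text{ if the formula is satisfiable},\qquad c^*>4^{-b}\ \text{ otherwise}.$$

**Proof.** Let $(w_{ij})$ be the matrix of Lemma 5.1. Give selected entries a plus sign and the others a minus sign. A target $R_i$ for row $i$ becomes the signed target $R_i'=2R_i-\sum_jw_{ij}$. Define signed column targets $S_j'$ in the same way.

Take the grid system of order $2k$ with constants $w_{ij}$ and boundary equations
$$z_{i,0}=z_{i-1,0},\qquad z_{0,j}=z_{0,j-1}\qquad(1\le i,j\le2k),$$
$$z_{i,2k}=z_{i-1,2k}+R_i',\qquad z_{2k,j}=z_{2k,j-1}+S_j'\qquad(1\le i,j\le k).$$
Apply Proposition 4.1 with $N=4C_0k^2$, and with $W$ equal to $N$ plus the sum of the absolute values of all constants. Write $\eta=2^{-b}$. Then $b=O(\log W)=O(n/k+\log k)$.

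If the formula is satisfiable, take signs that meet the targets. Then $z_{ij}=\sum_{i'\le i,\,j'\le j}\pm w_{i'j'}$ gives a solution with $|z_{ij}|\le W$, so $c^*=0$.

Conversely, suppose some schedule has cost at most $\eta^2$. In its image, each mixed difference in (4.1) is within $1/W$ of $w_{ij}$ or $-w_{ij}$. This defines signs. The mixed differences telescope along each row and column, so every signed sum that has a target is within $(2k+2)/W<1$ of it. Both numbers are integers, so they are equal, and the formula is satisfiable. ∎

**Corollary 5.3.** *For window instances with any fixed rational $\rho\in(0,1]$:*

1. *Deciding whether $c^*=0$ is strongly NP-complete. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm has a finite approximation ratio, and additive error $\epsilon$ cannot be attained in time polynomial in $N/\epsilon$.*
2. *Additive error $\epsilon$ in time $(N/\epsilon)^{o(\sqrt N)}$ would solve 3-SAT with $n$ clauses in time $2^{o(n)}$. For fixed $0<\mu<1/2$, time $(N/\epsilon)^{O(N^{1/2-\mu})}$ would solve it in time $2^{O(n^{1-2\mu}\log n)}$.*
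3. *Deciding whether $c^*=0$ in time $2^{o(N)}$ would solve 3-SAT in time $2^{o(n)}$.*

**Proof.** Once the order of events is fixed, (2.2) is linear. Hence the decision problem is in NP.

For parts 1 and 2, take $n$ large, $k=\lceil n/\log n\rceil$ and $\epsilon=4^{-b}$. Then $b=O(\log n)$, so all numerators and denominators are polynomially bounded, and $\sqrt N\log(N/\epsilon)=O(n)$. For part 3, take $k=\lceil10\sqrt n\rceil+50$, so that $N=O(n)$. ∎

A $2^{o(n)}$ algorithm for 3-SAT would contradict the Exponential Time Hypothesis [5]. Recent preprints claim to refute that hypothesis, as reported in [16]. We therefore state parts 2 and 3 as reductions, and assume the hypothesis nowhere.

**Remark.** Strong NP-hardness also holds with ideal times and weighted quadratic penalties in place of windows. Decrease $\lambda$ and $\eta$ by a factor $4N$. Take as the ideal time of each event the centre of its unrounded window, rounded to a multiple of $\eta/(4N)$. Give weight $1$ to pinned events and weight $(\eta/\delta)^2$ to the others. A satisfiable formula then yields cost at most $2N(\eta/2N)^2\le\eta^2/2$. Cost at most $\eta^2$ still gives the bounds on the shifts used for property 2 of Proposition 4.1.

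### 5.2 Linear Programming Formulations

Fix $N$, $\alpha=\rho/N$ and $\Lambda=N$. A *linear formulation of accuracy $\epsilon$* consists of a polyhedron $\Pi$, a point $\mathbf y(\mathbf a)\in\Pi$ for each $\mathbf a\in\mathcal R$, and an affine function $L_c$ for each admissible cost $c$, such that
$$|L_c(\mathbf y(\mathbf a))-c(\mathbf a)|\le\epsilon\quad(\mathbf a\in\mathcal R),\qquad \inf_\Pi L_c\ge c^*-\epsilon. \tag{5.1}$$
Its *size* is the number of inequalities defining $\Pi$. Variables and equations are not counted, and the maps need not be efficiently computable.

For example, the linear relaxation of a time-indexed integer program is such a formulation if its constraints are independent of the costs and its discretisation error and integrality gap are small enough.

**Theorem 5.4.** *Fix a rational $\rho\in(0,1]$. For all sufficiently large even $N$, the smallest linear formulation of accuracy $N^{-50}$ has size at least $2^{\Omega(\sqrt N)}$ and at most $2^{O(\sqrt N\log N)}$.*

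We use Razborov's rectangle lemma [13] in the following form. There is a constant $c_0>0$ such that, for all large $k$, there are probability distributions $\mu_0,\mu_1$ on pairs $(A,B)$ of subsets of $\{1,\dots,k\}$, supported on $|A\cap B|=0$ and $|A\cap B|=1$ respectively, with
$$c_0\,\mu_0(\mathcal A\times\mathcal B)-\mu_1(\mathcal A\times\mathcal B)\le2^{-c_0k} \tag{5.2}$$
for all families $\mathcal A,\mathcal B$ of subsets.

**Proof.** For the upper bound, let $\Pi$ be the polytope of unit flows from the source to the sinks of $\mathcal G$. Let $\mathbf y(\mathbf a)$ be a path representing the rounding of $\mathbf a$, and let $L_c$ be given by the arc lengths. Every such flow is a convex combination of paths, so Lemma 3.2 gives (5.1).

For the lower bound, let $k=\lfloor\sqrt{N/C_0}\rfloor$ and $W=N^3$. Apply Proposition 4.1 to the system with all $w_{ij}=0$ and boundary equations
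$$|z_{i,0}-z_{i-1,0}|=|z_{0,j}-z_{0,j-1}|=1\qquad(1\le i,j\le k).$$
Let $c^{\rm win}$ be the resulting window cost.

The solutions with $z_{00}=0$ are indexed by signs $\boldsymbol\sigma,\boldsymbol\sigma'\in\{\pm1\}^k$. They have $z_{ij}=\sum_{i'\le i}\sigma_{i'}+\sum_{j'\le j}\sigma'_{j'}$, and thus
$$z_{i,0}-z_{i-1,0}=\sigma_i,\qquad z_{0,j}-z_{0,j-1}=\sigma'_j,\qquad 1-o_{ij}=\sigma_i\sigma_j'. \tag{5.3}$$
If the equations hold only to within $1/W$, summing mixed differences shows that (5.3) holds to within $O(k/W)$ for some signs.

Let $B=\{i:\sigma_i=1\}$ and $B'=\{j:\sigma'_j=1\}$. For $A\subseteq\{1,\dots,k\}$ define
$$f_A=(1-|A\cap B|)(1-|A\cap B'|)+k\,|B\triangle B'|.$$
If $B=B'$ this is a square. Otherwise the first term is at least $1-k$ and the second is at least $k$. So $f_A\ge0$ in all cases.

The function $f_A$ is affine in the quantities $\sigma_i$, $\sigma_j'$ and $\sigma_i\sigma'_j$, with coefficients of total absolute value $O(k^2)$. Substitute the left sides of (5.3) and compose with $\Phi$. This gives an affine function $F_A(\mathbf a,\mathbf d)$ whose coefficients, and whose values on $[0,3N]^{2N}$, are $O(k^2W^5)=O(N^{16})$. Put
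$$\kappa=\eta^2N^{-17}=\Theta(N^{-47}),\qquad c_A=c^{\rm win}+\kappa F_A .$$
An affine function splits into a sum over users, so $c_A$ is admissible for large $N$.

If a schedule has $c^{\rm win}>\eta^2$, then $c_A\ge0$. Otherwise $F_A\ge-O(k^3/W)\ge-1/N$. Hence the minimum of $c_A$ is at least $-\kappa/N$. Moreover, for every $B$ there is a schedule $\mathbf a^B\in\mathcal R$ of zero window cost that encodes $B'=B$. It satisfies $c_A(\mathbf a^B)=\kappa(1-|A\cap B|)^2$ for all $A$.

Now take a formulation of size $R$ and accuracy $N^{-50}\le\kappa/N$. By (5.1), the function $\kappa^{-1}L_{c_A}+2/N$ is nonnegative on $\Pi$. Its value $M_{AB}$ at $\mathbf y(\mathbf a^B)$ satisfies
$$(1-|A\cap B|)^2\le M_{AB}\le(1-|A\cap B|)^2+3/N\le k^2. \tag{5.4}$$
By Farkas' lemma, this function equals, on $\Pi$, a nonnegative constant plus a nonnegative combination of the $R$ slacks. So $M$ is a sum of $R+1$ matrices of the form $\phi(A)\psi(B)$ with $\phi,\psi\ge0$.

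Each summand has $\max\phi\cdot\max\psi\le k^2$, and it can be written as
$$\phi(A)\psi(B)=\int_0^{\max\phi}\!\!\int_0^{\max\psi}\mathbf 1\{\phi(A)>s\}\,\mathbf 1\{\psi(B)>t\}\,dt\,ds .$$
Applying (5.2) under the integral and using (5.4), we get
$$c_0-3/N\le c_0\,\mathbb E_{\mu_0}M-\mathbb E_{\mu_1}M\le(R+1)\,k^2\,2^{-c_0k}.$$
Therefore $R\ge2^{\Omega(k)}=2^{\Omega(\sqrt N)}$. ∎

## 6 Conclusion and Outlook

With convex penalties on both arrivals and departures, scheduling under linear slowdown is strongly NP-hard, although all demands are equal and the order of the users is known. For polynomially bounded data and inverse polynomial accuracy, the exhaustive search can be replaced by a computation of size $2^{O(\sqrt N\log N)}$. Among linear formulations this is optimal up to the logarithm in the exponent. For general algorithms, an exponent of smaller order would give a subexponential algorithm for 3-SAT.

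Two questions remain. One is to close the logarithmic gap in Theorem 5.4. The other arises because our construction needs windows of different widths, or quadratic penalties of different weights. It would be interesting to know whether strong NP-hardness persists for the unweighted cost $(a_i-a_i^*)^2+(d_i-d_i^*)^2$.

## A Proofs

**Proof of Lemma 2.1.** In any schedule, $V$ is strictly increasing and user $i$ is present during the virtual interval $[x_i,x_i+1]$. Thus $V^{-1}$ has derivative $p(q_{\mathbf x}(s))$ except at finitely many points, and $V^{-1}=T_{\mathbf x}$.

Conversely, define the times from $\mathbf x$ as in the statement. Then $q(T_{\mathbf x}(s))=q_{\mathbf x}(s)$ except at finitely many points. A change of variable gives $V(T_{\mathbf x}(s))=s$, and (2.2) follows.

If each $x_i$ moves by at most $\Delta$, then $q_{\mathbf x}$ changes on a set of measure at most $2N\Delta$. The upper limit of integration moves by at most $\Delta$. Since $0<p\le\Lambda$, each time changes by at most $(2N+1)\Lambda\Delta\le3\Lambda^2\Delta$. ∎

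**Proof of Lemma 4.3.** Consider the graph joining each relation to the unknowns it contains. We draw it in the plane with $z_{ij}$ at the point $(i,j)$.

For (4.7), the unknowns $y,y'$ and the first two relations form a quadrilateral. Draw the path through $\hat y$, the offset relation and $\check y$ inside it. This figure fits in a thin neighbourhood of any arc from $y$ to $y'$.

In a cell, call the first four relations of (4.8) $\Gamma_1,\dots,\Gamma_4$. Draw the hexagon
$$z_{i-1,j-1},\ \Gamma_1,\ y_1,\ \Gamma_3,\ y_2,\ \Gamma_2$$
counterclockwise within the cell. Place $\Gamma_4$ and $y_4$ inside the hexagon. Outside it, join $\Gamma_1$ to the corner $z_{i,j-1}$, join $\Gamma_2$ to the corner $z_{i-1,j}$, and join $\Gamma_3$ to $y_3$. Connect $y_3$ to the corner $z_{ij}$ by the figure for (4.7). Draw each boundary equation outside the square, along its own side. No edges cross, and the drawing consists of translates of finitely many fixed pieces.

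Replace each relation by its gate. The terminals of a gate point in distinct directions and lead to pairwise nonadjacent sites. For a gate with three terminals, either cyclic order of the incident edges can be matched, because its two arguments may be interchanged.

Finally, approximate the finitely many pieces on a sufficiently fine square lattice, whose mesh does not depend on $k$. Each unknown, together with its incident edges, becomes a connected set of $O(1)$ sites. Different sets are nonadjacent, and they touch gates only at the intended terminals. Add a border of blanks. The resulting side length is $O(k)$. ∎

**Proof of Lemma 5.1.** Introduce a binary variable $y_e$ for each occurrence $e$ of a literal. For each clause impose the *clause equation* $\sum_e y_e=1$ over its occurrences. For every two occurrences $e,e'$ of opposite literals impose the *conflict equation* $y_e+y_{e'}+s_{ee'}=1$, with a new binary variable $s_{ee'}$. A solution chooses one literal in each clause without contradiction, so one exists exactly when the formula is satisfiable. Each variable gives at most four conflict equations.

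Let $g=\lceil2n/k\rceil$. The assumption on $k$ gives $12g<k/2$. Assign variables greedily to $k$ rows, at most $g$ per row, so that variables sharing a clause get different rows. This is possible because at most $k/2$ rows are full and at most $8$ others are forbidden.

Next assign clauses greedily to $k$ columns, at most $g$ per column, so that clauses with variables in a common row get different columns. At most $k/2$ columns are full and at most $12g$ others are forbidden, so this is also possible. Place each occurrence in the row of its variable and the column of its clause. Distinct occurrences get distinct cells.

Number the conflict equations of each row by $\pi=0,1,\dots$, and number the clause equations of each column in the same way. Let $\ell_e<4^{4g}$ be the sum of $4^\pi$ over the conflict equations containing $y_e$. Let $h_e=4^\pi$ for its clause equation. Put $G=6g\,4^{4g}$ and fill the matrix as follows.

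- The cell of $e$ receives $\ell_e+Gh_e$.
- Each of the first $k$ rows receives, in its last $k$ cells, an entry $Gh_e$ for each of its occurrences and an entry $4^\pi$ for each of its conflict equations. These are at most $8g\le k$ entries. Its target is $\sum_\pi4^\pi+G\sum_eh_e$, with both sums taken over that row.
- Each of the first $k$ columns receives, in its last $k$ cells, an entry $\ell_e$ for each of its at most $3g$ occurrences. Its target is $\sum_e\ell_e+G\sum_\pi4^\pi$, with both sums taken over that column.

All other entries are zero. All numbers have $O(g)$ bits.

Given a solution of the equations, select the cell of $e$ when $y_e=1$, and its two extra entries when $y_e=0$. Select the entry of a conflict equation when $s_{ee'}=1$. This meets every target.

Conversely, take a selection that meets the targets, and read $y_e$ and $s_{ee'}$ from it. In each row or column with a target, the remainders modulo $G$ of all entries sum to less than $G$. Hence remainders and quotients match those of the target separately. The remainders in a row give
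$$\sum_\pi4^\pi(y_e+y_{e'}+s_{ee'})=\sum_\pi4^\pi.$$
Each bracket is at most $3$, so uniqueness of the base four expansion gives every conflict equation. The quotients in the columns give every clause equation in the same way. ∎
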